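# Beyond Shortest-Path Payments: Optimal Prior-Free Efficient Mechanisms on Finite Type Spaces and the Communication They Require

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the revenue-optimal efficient mechanism of Prasad, Balcan, and Sandholm can be improved, with no further information for the designer, when dominant strategies are relaxed to best responses. We assume that the type space is a product of finite sets, that ties are broken by a fixed rule, and that an agent's play depends only on her type and her belief about the others' types. Their mechanism charges each agent along a shortest path in a graph on her types. If the agent chooses the path instead, the mechanism remains efficient and never charges less. For every independent prior, it then earns as much as the best efficient, interim individually rational mechanism designed for that prior. An ex post individually rational variant can collect almost all of the welfare where the original collects almost nothing.

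Our main result is a lower bound on the communication this improvement needs. With interim individual rationality, the worst-case number of bits sent by an agent with $K$ types is $\Theta(K\log K)$ with sealed bids, $K^{1/r}$ up to polylogarithmic factors with $r$ rounds, and $\Theta(\log^2K)$ with unlimited rounds. Reporting a type takes only $\log K$ bits. The lower bounds hold in two-bidder auctions, allow randomization and subsidies, and apply even to $\mathrm{poly}(K)$-approximations of the optimal revenue.

## 1 Introduction

An efficient mechanism must select the welfare-maximizing outcome, so its revenue is decided entirely by how it sets prices. How high those prices can go depends on what the designer knows about the agents and on what he assumes about their behavior.

Prasad, Balcan, and Sandholm [19] settle this question for a designer who knows the agents' type spaces and wants truthful reporting to be optimal whatever the others' types. Their optimal price is a shortest-path distance in a graph whose edge costs depend on the other agents' reports. We call their rule the *shortest-path (SP) mechanism*. On disconnected type spaces it improves on the weakest-type mechanism [2, 16].

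However, the theorem of Krishna and Perry [16] behind the weakest-type mechanism compares against all *Bayesian* mechanisms, while SP is only compared against rules that ignore beliefs. A natural defense of SP is that a Bayesian mechanism needs a prior, which the designer may not have.

We show that the designer does not need the prior. The best Bayesian price is a minimum, over paths, of an expected cost. An agent who must pay for a path of her own choosing will compute that minimum herself. She must then describe a path as well as a type, and we determine, up to constant or polylogarithmic factors, how much any mechanism must make her say.

### 1.1 Our Contributions

All results concern finite product type spaces and a fixed tie-breaking rule. In Section 2 we define *prior-free efficient mechanisms*, in which the rules depend only on the type spaces and each agent best responds using only her own type and belief. In Section 3 we give a two-item auction in which every efficient dominant-strategy mechanism with voluntary participation earns almost nothing.

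In Section 4 we find the optimal prior-free efficient mechanism under each of two participation constraints. With interim individual rationality (IR), one mechanism attains the Bayesian optimum for every independent prior (Theorem 1). With ex post IR, a capped variant is optimal among prior-free mechanisms (Theorem 2), and it extracts almost all of the welfare in the example. Both charge at least the SP price on every profile.

In Section 5 we prove our main result (Theorem 4). The table gives the number of bits sent by an agent with $K$ types. The upper bounds attain the Bayesian optimum with interim IR. The lower bounds hold for any prior-free efficient mechanism that earns, under every independent prior, a $1/\mathrm{poly}(K)$ fraction of even the smaller ex post IR optimum.

| Format | Upper bound | Lower bound |
|---|---|---|
| Sealed bids | $\log(e\,K!)$ | $\log (K-2)!$ |
| $r\le\log K$ rounds | $O(rK^{1/r}\log K)$ | $\Omega\big(r(K/\log K)^{1/r}\big)$ |
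| Unlimited rounds | $O(\log^2K)$ | $\Omega(\log^2K)$ |

The lower bounds do not limit what the agent is told or what the other agent sends.

### 1.2 Related Work

**Shortest paths and efficient mechanisms.** The closest work is [19]. Kinoshita, Osogami, and Miyaguchi [14] also give a shortest-path mechanism for finite type spaces. With a known prior, the description of the highest Bayesian payments by shortest paths is standard [15, 23], and Lemma 1 restates it. Chen and Li [7] relate the optimality of dominant-strategy mechanisms to having one shortest-path tree for all reports of the other agents. Our example exploits the absence of such a tree.

**Mechanisms that ask for more than a type.** Yamashita [24] bounds what can be guaranteed in undominated strategies by following chains of types, and the optimality proof of Theorem 2 follows that idea. Li and Dworczak [17] show that offering additional options can improve on the best dominant-strategy mechanism. Carroll [5] shows that undominated-strategy implementation can require arbitrarily many strategies. Feng and Hartline [9] introduce the revelation gap, surveyed in [12]. Choi and Kim [8] and Caillaud and Robert [4] let an uninformed designer exploit a prior that is common knowledge among the agents. Our mechanisms need no such common knowledge, and our lower bounds concern mechanisms that do not use it.

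**Formula lower bounds for connectivity.** Our multi-round mechanism uses Savitch's recursion [22]. The $\Omega(\log^2K)$ bound is an analogue of the theorem of Karchmer and Wigderson [13]. Tight or nearly tight Boolean size-depth tradeoffs are known for short paths: length at most $\log\log K$ in [21], and at most $K^{1/5}$ in [6]. The exponent $1/r$ requires paths of nearly linear length, which we handle using the numerical guarantee available in our setting. We borrow the partition into spread families from Göös, Pitassi, and Watson [10], and the use of the spread lemma [1, 3, 20] in such arguments from Lovett et al. [18].

## 2 Problem Formulation and Mechanism Design Background

There are $n$ agents with quasilinear utilities and a finite set $\Gamma$ of allocations. Agent $i$ has a finite type space $\Theta_i\subseteq\mathbb R^\Gamma$, and $\Theta=\prod_i\Theta_i$. Let $\alpha(v)$ be the efficient allocation at profile $v$ under a fixed tie-breaking rule. Let $w(v)$ be its welfare and $w_{-i}(v)=\sum_{j\ne i}v_j(\alpha(v))$. When $i$ is fixed, $a,b$ denote her types and $\omega\in\Theta_{-i}$ denotes the others' types. Priors and beliefs have full support. Logarithms are base 2.

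**The shortest-path mechanism.** Agent $i$'s graph has vertex set $\{s\}\cup\Theta_i$ and edge costs

$$c_\omega(s,b)=w(b,\omega),\qquad c_\omega(a,b)=w(b,\omega)-b(\alpha(a,\omega))-w_{-i}(a,\omega).$$

We have $c_\omega(a,b)\ge0$, $c_\omega(b,b)=0$, and

$$b(\alpha(a,\omega))-a(\alpha(a,\omega))=w(b,\omega)-w(a,\omega)-c_\omega(a,b).\tag{1}$$

A *walk to $a$* is a sequence $Q=(s,a_1,\dots,a_k)$ with $a_k=a$. Its cost $c_\omega(Q)$ is the sum of its edge costs, and $Qb$ denotes $Q$ followed by $b$. Let $d_\omega(a)$ be the least cost of a walk to $a$, and let $d_\omega(s)=0$. SP charges

$$p_i^{\mathrm{SP}}(a,\omega)=d_\omega(a)-w_{-i}(a,\omega).$$

Each type is its own connected component, so by [19, Section 4.2] this is the pointwise highest pricing rule that implements $\alpha$ in dominant strategies with ex post IR. If all values are nonnegative, the first edge of any walk costs at least $w_{-i}(a,\omega)$, and hence $p_i^{\mathrm{SP}}\ge0$.

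**Prior-free efficient mechanisms.** A mechanism is a finite extensive game with perfect recall and chance moves, whose terminal histories specify an allocation and payments. Payments may be negative.

A *prior-free efficient mechanism* is a mechanism together with a strategy $\sigma_i(v_i,\pi_i)$ for every agent $i$, type $v_i$, and belief $\pi_i$ on $\Theta_{-i}$. For every profile of beliefs we require the following.

- *Efficiency.* At every $v\in\Theta$ the strategies produce $\alpha(v)$ with probability one.
- *Equilibrium.* $\sigma_i(v_i,\pi_i)$ maximizes Agent $i$'s expected utility when $v_{-i}\sim\pi_i$ and each $j\ne i$ plays $\sigma_j(v_j,\pi_j)$.
- *Interim IR.* That expected utility is nonnegative.

The mechanism is *ex post IR* if, in addition, each agent's utility at each $v$ is nonnegative in expectation over chance moves and mixing.

Under an independent prior $\mu=\prod_i\mu_i$ the beliefs are $\pi_i=\mu_{-i}$, and the strategies form a Bayes–Nash equilibrium. We write $\mathrm{Rev}(\mu)$ for its expected revenue. Since $\sigma_j$ does not take $\pi_i$ as an input, the designer cannot simply ask one agent what another believes. Theorem 2's optimality claim and Theorem 4 use this restriction.

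**Communication.** An agent *uses $r$ rounds and $B$ bits* if, along every play, she moves at most $r$ times and the product of the numbers of actions available at those moves is at most $2^B$. She *submits a sealed bid* if she moves once, before observing anything.

### 2.1 Optimal Efficient Mechanism Design with a Known Prior

**Lemma 1** (cf. [15, 23]). *Fix an independent prior $\mu$. In any efficient, interim IR Bayes–Nash equilibrium of any mechanism, type $b$ of Agent $i$ pays in expectation at most*

$$\min_{Q\text{ a walk to }b}\ \mathbb E_{\omega\sim\mu_{-i}}\big[c_\omega(Q)-w_{-i}(b,\omega)\big].\tag{2}$$

*Proof.* Let $u(b)$ be the interim utility of $b$, and let $H(b)=\mathbb E\,w(b,\omega)-u(b)$. Her expected payment is $H(b)-\mathbb E\,w_{-i}(b,\omega)$. Interim IR gives $H(b)\le\mathbb E\,c_\omega(s,b)$. Type $b$ can play the strategy of type $a$, so (1) gives $H(b)\le H(a)+\mathbb E\,c_\omega(a,b)$. Sum these inequalities along $Q$. ∎

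Let $\mathrm{OPT}(\mu)$ be the expected revenue when every type of every agent pays (2).

## 3 Example Illustrating Sub-optimality of Shortest-Path Payments

Let $k\ge4$ and $\eta=k^{-2}$. Two items $y,y'$ are for sale, and we list values in that order. Bidder 1 is unit-demand. She has a high type $t=(1,0)$ and low types $a_j=(2j\eta,4j\eta)$ for $j=1,\dots,k$. Bidder 2 is additive, with types $\omega_m=((2m-1)\eta,4m\eta)$ for $m=1,\dots,k$. The independent prior $\mu$ gives $t$ probability $1-1/k$ and is otherwise uniform.

The efficient allocation is always unique. Type $t$ wins $y$. Against $\omega_m$, giving $y$ to $a_j$ adds $(2(j-m)+1)\eta$ to the welfare, and giving her $y'$ adds $4(j-m)\eta$. So $a_j$ wins nothing if $j<m$, wins $y$ if $j=m$, and wins $y'$ if $j>m$.

Consider any efficient dominant-strategy mechanism that is interim IR under $\mu$, such as SP. Let $u_m$ be Bidder 1's utility against $\omega_m$. Incentive compatibility gives

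$$u_m(t)\ge u_m(a_m)+1-2k\eta\ge u_m(a_1)+1-2k\eta.$$

Averaging over $m$ and using IR for $a_1$, type $t$ pays at most $2k\eta$ in expectation. By IR, a low type pays at most $4k\eta$ and Bidder 2 at most $6k\eta$. So the expected revenue is at most $10/k$.

Type $t$ escapes payment by imitating $a_m$, but she does not know $m$ when she bids. SP makes the right choice for her after the fact. If she has to name the type she imitates in advance, she is right with probability only $1/k$. Corollary 1 shows that this raises the revenue to at least $(1-1/k)^2$.

## 4 Characterization of the Optimal Prior-Free Efficient Mechanisms

### 4.1 The Path Mechanism

In the *path mechanism*, each agent submits a sealed bid consisting of a type $a$ and a walk $Q$ to $a$ with no repeated vertex. The mechanism implements $\alpha$ at the reported types. If the others report $\omega$, she pays $c_\omega(Q)-w_{-i}(a,\omega)$. An agent with $K$ types has at most $e\,K!$ possible bids.

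**Theorem 1.** *The path mechanism is a prior-free efficient mechanism. Whatever the bids, each agent pays at least the SP price at the reported profile. For every independent prior $\mu$, $\mathrm{Rev}(\mu)=\mathrm{OPT}(\mu)$.*

*Proof.* If type $b$ bids $(a,Q)$, her utility against reports $\omega$ is

$$b(\alpha(a,\omega))+w_{-i}(a,\omega)-c_\omega(Q)=w(b,\omega)-c_\omega(Qb).$$

Erasing cycles from $Qb$ does not increase its cost at any $\omega$. So every bid is matched or beaten, against all $\omega$ at once, by a bid that reports $b$.

Let $\sigma_i(b,\pi)$ report $b$ and a cycle-free walk to $b$ minimizing $\mathbb E_{\omega\sim\pi}\,c_\omega(Q)$. This is a best response whenever the others report their types truthfully, and the outcome is efficient. The walk $(s,b)$ gives utility zero, so interim IR holds. The expected payment is (2). Finally, $c_\omega(Q)\ge d_\omega(a)$ for every walk to $a$. ∎

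### 4.2 Ex Post Individual Rationality

A walk that is cheapest on average can cost more than $w(b,\omega)$ at some $\omega$. To prevent this, define the *capped cost* of a walk as the cost of its cheapest suffix:

$$\bar c_\omega(s,a_1,\dots,a_k)=\min_{1\le j\le k}c_\omega(s,a_j,\dots,a_k).$$

For a walk $Q$ to $a$,

$$\bar c_\omega(Qb)=\min\{w(b,\omega),\ \bar c_\omega(Q)+c_\omega(a,b)\}.\tag{3}$$

The *capped path mechanism* uses $\bar c$ in place of $c$ and accepts all walks with at most $|\Theta|$ edges. Let $\mathrm{OPT}^{\mathrm{ep}}(\mu)$ be its revenue when agents report truthfully and choose walks of least expected capped cost. Since $\bar c\le c$, we have $\mathrm{OPT}^{\mathrm{ep}}\le\mathrm{OPT}$.

**Theorem 2.** *The capped path mechanism is a prior-free efficient mechanism, is ex post IR, and always charges at least the SP price at the reported profile. For every profile of beliefs, it collects at least as much in expectation from every type as any ex post IR prior-free efficient mechanism.*

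*Proof.* We first check that longer walks are useless. Given a walk, mark for each $\omega$ the start of a cheapest suffix. Delete the types before the first mark. Erase cycles between consecutive marks and after the last mark. No capped cost increases, and at most $1+(|\Theta_i|-1)|\Theta_{-i}|\le|\Theta|$ edges remain.

If type $b$ bids $(a,Q)$, her utility is $w(b,\omega)-c_\omega(a,b)-\bar c_\omega(Q)$. By (3) this is at most $w(b,\omega)-\bar c_\omega(Qb)$. So a truthful report with a walk of least expected capped cost is a best response. Every walk $Q$ to $b$ satisfies $d_\omega(b)\le\bar c_\omega(Q)\le w(b,\omega)$, which gives the comparison with SP and ex post IR.

For optimality, take any ex post IR prior-free efficient mechanism. Fix the beliefs of the agents other than $i$, and hence their strategies. Each mixed strategy gives type $b$ a utility vector in $\mathbb R^{\Theta_{-i}}$. Call the strategy *good for $b$* if this vector is nonnegative and the outcome is $\alpha(b,\omega)$ for every $\omega$. The vectors of good strategies form a compact convex set $C_b$, and every $\sigma_i(b,\pi)$ is good.

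Every utility vector $u$ available to $b$ is coordinatewise at most some vector of $C_b$. Otherwise, strictly separating $u$ from $C_b-\mathbb R_+^{\Theta_{-i}}$ gives a distribution $\pi$ with $\langle\pi,u\rangle>\max_{u'\in C_b}\langle\pi,u'\rangle$. After a small perturbation $\pi$ has full support, and then $\sigma_i(b,\pi)$ is not a best response.

We claim that for every walk $Q$ to $a$, some strategy good for $a$ gives her at least $w(a,\omega)-\bar c_\omega(Q)$ at every $\omega$. For $Q=(s,a)$ any good strategy works. Suppose the claim holds for $Q$. By (1), that strategy gives type $b$ at least $w(b,\omega)-c_\omega(a,b)-\bar c_\omega(Q)$. Some strategy good for $b$ does at least as well at every $\omega$, and also gives at least zero. By (3), the claim holds for $Qb$.

So the equilibrium utility of $b$ with belief $\pi$ is at least $\max_Q\mathbb E_\pi[w(b,\omega)-\bar c_\omega(Q)]$, her utility in the capped path mechanism. The allocations are the same, so she pays no more. ∎

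**Corollary 1.** *In the auction of Section 3, welfare is at most $1+6/k$, SP earns at most $10/k$, and $\mathrm{OPT}^{\mathrm{ep}}(\mu)\ge(1-1/k)^2$.*

*Proof.* Only the last claim needs proof. If the walk of $t$ contains no low type, she pays 1. Otherwise let $a_j$ be its last low type, and consider $\omega_m$ with $m\ne j$. Write $Z$ for Bidder 2's total value and $q$ for his value for $y$, so that $w_{-1}(t,\omega_m)=Z-q$.

A suffix starting at $t$ costs at least $Z+1-q$. Any other suffix has a first edge of cost at least $Z$, and it contains the edge $(a_j,t)$. That edge costs at least $1-q$ because $a_j$ does not win $y$. So $t$ pays 1 whenever $m\ne j$. All payments are nonnegative, and the claim follows. ∎

### 4.3 Trading Rounds for Bits

**Theorem 3.** *For every $r\ge1$ there is a randomized prior-free efficient mechanism with $\mathrm{Rev}(\mu)=\mathrm{OPT}(\mu)$ for all independent $\mu$, in which an agent with $K\ge2$ types uses $r$ rounds and at most $2rK^{1/r}\log K$ bits. It always charges at least the SP price at the reported profile. For $r=\lceil\log K\rceil$ she uses $O(\log^2K)$ bits.*

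*Proof.* Let $k=\lceil K^{1/r}\rceil$ and consider positions $0,\dots,k^r$. Position $0$ holds $s$. Position $k^r$ holds the type $a$ that the agent reports in round 1. The current segment is initially $[0,k^r]$.

In each round she names types for the $k-1$ positions that cut the current segment into $k$ equal pieces. The mechanism selects one piece uniformly as the new segment, and tells her only this selection. After $r$ rounds the segment is a single edge $(a',a'')$. The mechanism implements $\alpha$ at the reported types and charges her

$$p_i^{\mathrm{SP}}(a,\omega)+k^r\big[c_\omega(a',a'')+d_\omega(a')-d_\omega(a'')\big].$$

The bracket is nonnegative because $d_\omega$ is a shortest-path distance.

A pure strategy assigns one type to each position, so it determines a walk $Q$ to $a$ with $k^r$ edges. Every such walk arises in this way. The final edge is uniform on $Q$, so by telescoping the expected payment is $c_\omega(Q)-w_{-i}(a,\omega)$. Since $k^r\ge K$, every cycle-free walk can be padded to this length with zero-cost loops. The proof of Theorem 1 now applies. She names $r(k-1)+1\le2rK^{1/r}$ types. ∎

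This mechanism is only interim IR, since the sampled surcharge can be large.

## 5 Communication Lower Bounds

A designer who knew $\mu$ could choose the walks himself and earn $\mathrm{OPT}(\mu)$ from $\log K$-bit reports. We now show that without $\mu$, the mechanisms of Theorems 1 and 3 are essentially the best possible.

**Theorem 4.** *There is a constant $c>0$ such that, for every sufficiently large $K$, there is an auction with the following properties. It has at most $K^2$ items, a unit-demand Bidder 1 with $K$ types, an additive Bidder 2 with at most $K^2$ types, and a unique efficient allocation at every profile.*

*Let $1\le R\le2^{K^{1/4}}$. Suppose a prior-free efficient mechanism has $\mathrm{Rev}(\mu)\ge\mathrm{OPT}^{\mathrm{ep}}(\mu)/R$ for every independent $\mu$, and Bidder 1 uses $r\ge 1$ rounds and $B$ bits. Then:*

1. *if she submits a sealed bid, $2^B\ge(K-2)!$;*
2. *for every $r$, $B\ge c\log^2K$;*
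3. *if $r\le\log K$, then $B\ge c\,r\,\big(K/\log(KR)\big)^{1/r}$.*

We first show that such a mechanism yields a monotone formula that approximates shortest-path distances. We then prove a lower bound for those formulas.

### 5.1 The Hard Auction

Let $V$ be a set of $K$ vertices, including two special vertices $o$ and $t$. Let $E$ consist of all pairs $(a,b)$ with $a\ne b$, $a\ne t$, and $b\ne o$. For $z\in\mathbb R_+^E$, let $\operatorname{dist}(z)$ be the distance from $o$ to $t$ under edge lengths $z$.

Set $\eta=2^{-K}$. The items are $y$ and $y_e$ for $e\in E$. Bidder 1 has one type for each $a\in V$. With $\beta_o=2\eta$ and $\beta_a=1$ for $a\ne o$, her values are

$$a(y)=\beta_a,\qquad a(y_e)=\begin{cases}\beta_a+\eta&\text{if $a$ is the tail of $e$},\\0&\text{if $a$ is the head of $e$},\\\beta_a-\eta&\text{otherwise.}\end{cases}$$

Bidder 2 has one type $\omega_e$ for each $e\in E$. It values $y$ and $y_e$ at $\eta$ and every other item at $3\eta$. His total value is always $Z=3\eta|E|-\eta$. A belief of Bidder 1 is a distribution $\pi$ on $E$.

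Against $\omega_e$, giving $y$ to type $a$ adds $\beta_a-\eta>0$ to the welfare. Giving $y_e$ to the tail $a$ of $e$ adds $\beta_a$. Every other single item adds at most $\beta_a-2\eta$, and a larger bundle is strictly worse than its best item. So the tail of $e$ wins $y_e$, and every other type wins $y$. Consequently, against $\omega_e$:

- the edge $e$ costs $1$, and every other edge of $E$ costs $0$ or $\eta$;
- the edge $(s,o)$ costs between $Z+\eta$ and $Z+2\eta$;
- each edge $(s,b)$ with $b\ne o$ costs at least $Z+1-\eta$;
- type $t$ wins $y$, and $w_{-1}(t,\omega_e)=Z-\eta$.

### 5.2 From Mechanisms to Monotone Formulas

A *formula* is a finite rooted tree whose leaves are linear forms in $z\in\mathbb R_+^E$ and whose other nodes are sum gates or min gates. Min gates have at least two children. It is an *$(r,B)$-formula* if every root-to-leaf path has at most $r$ min gates, whose fan-ins multiply to at most $2^B$. Sum gates are unrestricted. A formula is *monotone* if all leaf coefficients are nonnegative.

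**Lemma 2.** *A mechanism as in Theorem 4 yields a monotone $(r,B)$-formula $G$ such that, with $\delta=12K^42^{-K}$,*

$$\operatorname{dist}(z)/R-\delta\le G(z)\le\operatorname{dist}(z)+\delta\qquad\text{for all }z\in[0,1]^E.\tag{4}$$

*With a sealed bid, $G$ is a minimum of at most $2^B$ nonnegative linear forms.*

*Proof.* Let $\mu_1$ give $t$ probability $1-\eta$ and be otherwise uniform. Fix Bidder 2's belief to be $\mu_1$, which fixes his strategy. Let $F(\pi)$ be the expected equilibrium payment of type $t$ with belief $\pi$. Put $\gamma=6\eta K^2$.

*Bounds on $F$.* Apply Lemma 1 with the prior $\mu_1\times\pi$ to the walk that goes from $s$ to $o$ and then follows a $\pi$-shortest path to $t$. This gives

$$F(\pi)\le\operatorname{dist}(\pi)+(K+3)\eta\le\operatorname{dist}(\pi)+\gamma.$$

In the capped path mechanism, $t$ pays at least $\operatorname{dist}(\pi)$ in expectation. Indeed, if her walk avoids $o$, she pays $1\ge\operatorname{dist}(\pi)$. Otherwise, the part of her walk from its last visit to $o$ onward contains a simple $o$–$t$ path $P\subseteq E$. Against $\omega_e$ with $e\in P$, every suffix either starts at a type other than $o$ or contains $e$. It therefore costs at least $Z+1-\eta$, and she pays 1.

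All payments in that mechanism are nonnegative, so $\mathrm{OPT}^{\mathrm{ep}}(\mu_1\times\pi)\ge(1-\eta)\operatorname{dist}(\pi)$. By interim IR, the given mechanism earns at most $(1-\eta)F(\pi)+2\eta+Z$. Hence $F(\pi)\ge\operatorname{dist}(\pi)/R-\gamma$.

*$F$ is a formula.* Define the loss of type $t$ at a terminal history as 1 minus her utility. In equilibrium she receives value 1, so $F(\pi)$ is the least expected loss over all her strategies.

For each sequence $q$ of her own moves, define a linear form $L_q$. Its coefficient on $z_e$ is a sum over the terminal histories in which her moves are exactly $q$. Each such history contributes its loss times the probability that chance and type $\omega_e$ make the moves in it. By perfect recall, $F=F_\emptyset$, where

$$F_q=L_q+\sum_{J}\ \min_{m\text{ an action at }J}F_{(q,J,m)}$$

and $J$ ranges over her information sets whose preceding own moves are $q$. After contracting min gates with one child, this is an $(r,B)$-formula. With a sealed bid it is a single minimum of linear forms. By continuity and homogeneity,

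$$\operatorname{dist}(z)/R-\gamma\|z\|_1\le F(z)\le\operatorname{dist}(z)+\gamma\|z\|_1\qquad\text{for all }z\ge0.$$

*Removing negative coefficients.* Subsidies can make the coefficients of $F$ negative. We subtract the loss of a bidder who knows her opponent's type. Let $\mathbf 1_e$ denote a unit vector, and for any formula $H$ define

$$\widetilde H(z)=H(z)-\sum_ez_eH(\mathbf 1_e).$$

We show by induction that, for every vector $\lambda\ge0$, the function $\widetilde H+\langle\lambda,\cdot\rangle$ has a monotone formula with the same tree as $H$. At a leaf, $\widetilde H=0$. At a sum gate, pass $\lambda$ to one child and $0$ to the others. If $H=\min_jH_j$, pass to child $j$ the vector with coordinates $\lambda_e+H_j(\mathbf 1_e)-H(\mathbf 1_e)\ge0$.

Take $G=\widetilde F$. Since $\operatorname{dist}(\mathbf 1_e)=0$, we have $|F(\mathbf 1_e)|\le\gamma$. So (4) holds with error $2\gamma K^2=\delta$. ∎

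### 5.3 A Lower Bound for Monotone Formulas

A nonempty family of sets is *$\kappa$-spread* if every nonempty set $T$ is contained in at most a $\kappa^{-|T|}$ fraction of its members. A *$p$-random subset* contains each element independently with probability $p$. We use two known results.

**Spread lemma** ([1, 20]; in this form, [3, Theorem 3 and Lemma 10]). *There is an absolute constant $C_0\ge1$ such that the following holds for $0<\varepsilon\le1/2$. If a family of nonempty sets of size at most $K$ is $\kappa$-spread and $C_0\log(K/\varepsilon)/\kappa\le p\le1$, then a $p$-random subset contains a member of the family with probability at least $1-\varepsilon$.*

**Harris's inequality** [11]. *If $A$ is a $p$-random subset, $\varphi$ is nonincreasing, and $\psi$ is nondecreasing, then $\mathbb E[\varphi(A)\psi(A)]\le\mathbb E\varphi(A)\,\mathbb E\psi(A)$.*

We also need a comparison of the kind used in [18].

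**Lemma 3.** *Let each of the finite sets $S_1,\dots,S_m$ have a prescribed red/blue coloring. Independently, make each element red with probability $p\le1/2$, blue with probability $p$, and uncolored otherwise. The probability that some $S_j$ receives its prescribed coloring is at least the probability that a $p$-random subset contains some $S_j$.*

*Proof.* In the second experiment, regard a selected element as having both colors. Switch the elements to the first experiment one at a time, conditioning on all the others. Either the event is already decided, or it occurs exactly when the current element has a color from some nonempty set of colors. This has probability $p$ before the switch and at least $p$ after it. ∎

A *coloring* makes every vertex of $V$ red or blue, with $o$ red and $t$ blue. Its *cut vector* is the indicator of the edges from red to blue. Every cut vector $z$ has $\operatorname{dist}(z)\ge1$. For an $o$–$t$ path $x$, let $z^{x,\varepsilon}$ equal $\varepsilon$ on the edges of $x$ and $1$ elsewhere.

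The next lemma says that a small formula that is cheap on all paths must be cheap on some cut.

**Lemma 4.** *Let $G$ be a monotone $(r,B)$-formula with $r\ge1$. Let $0<\varepsilon\le1/2$ and $\kappa=8C_0r\log(K/\varepsilon)$. Let $W>\kappa$ be an integer with $\ell=\lfloor K/W\rfloor\ge2$. If*

$$B<\tfrac r3\,(\ell^{1/r}-1)\log(W/\kappa),\tag{5}$$

*then some cut vector $z$ satisfies $G(z)\le2\cdot5^r\max_xG(z^{x,\varepsilon})$.*

*Proof.* Place $o$ in layer $0$ and $t$ in layer $\ell$. Choose disjoint layers $1,\dots,\ell-1$, each consisting of $W$ other vertices. We consider the $W^{\ell-1}$ paths that visit the layers in order, and identify each with its set of interior vertices. Write $z^x=z^{x,\varepsilon}$, and let $G_\nu$ be the function computed at node $\nu$.

**Step 1: States.** A *state* at $\nu$ consists of:

- a nonempty set $X$ of paths;
- a set $S$ of *pinned* vertices, contained in every $x\in X$, such that $\{x\setminus S:x\in X\}$ is $\kappa$-spread;
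- a *gap*, which is a pair of layers $g<g'$ with no pinned vertex strictly between them.

The state prescribes red for the pinned vertices in layers at most $g$, and blue for those in layers at least $g'$. Its *load* $\Lambda$ is the average of $G_\nu(z^x)$ over $x\in X$.

We generate states from the top down, and a node may receive several. The root has all paths, $S=\emptyset$, and gap $(0,\ell)$. A sum gate passes each of its states to all its children.

Consider a state at a min gate $\nu$ with $M$ children. Split $X$ into $M$ classes by assigning each $x$ to a child that attains the minimum at $z^x$. While some class has at least $|X|/(4M)$ remaining paths, do the following.

1. Choose an inclusion-maximal set $T$, disjoint from $S$, that is contained in at least a $\kappa^{-|T|}$ fraction of the remaining paths of that class. The empty set has this property, so $T$ exists.
2. Remove the remaining paths of the class that contain $T$. They form a *part* $Y$.

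By maximality, $\{x\setminus(S\cup T):x\in Y\}$ is $\kappa$-spread. Also,

$$|Y|\ge\kappa^{-|T|}|X|/(4M).\tag{6}$$

The parts cover at least $3/4$ of $X$. Discard each part on which the average of $G_\nu(z^x)$ exceeds $4\Lambda$. By Markov's inequality, the retained parts cover at least half of $X$.

Each retained part gives its child a state with paths $Y$ and pinned set $S\cup T$. Its gap is a longest piece into which the layers of $T$ divide $[g,g']$. The load of this state is at most $4\Lambda$, because the child attains the minimum on $Y$. The gaps are nested, so the colors prescribed on $S$ do not change.

**Step 2: Every gap has length at least two.** Consider a state reached by pinning sets $T_1,\dots,T_h$, where $h\le r$. Since $4M\le M^3$ for $M\ge2$, (6) gives

$$W^{\ell-1}\kappa^{-|S|}2^{-3B}\le|X|\le W^{\ell-1-|S|}.$$

So $|S|\le3B/\log(W/\kappa)<r(\ell^{1/r}-1)$ by (5). The AM–GM inequality now gives

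$$g'-g\ge\frac{\ell}{\prod_j(1+|T_j|)}\ge\frac{\ell}{(1+|S|/r)^r}>1.$$

**Step 3: A random cut is cheap.** Different states prescribe different colors, and one cut must serve all children of a sum gate. We therefore color at random, spending a fresh portion of the vertices at each min gate.

For a state at $\nu$, let $N=V\setminus(S\cup\{o,t\})$. For $U\subseteq N$, define $\Phi(U)$ as follows. Give $S$ its prescribed colors. Let an adversary color $N\setminus U$, and then color $U$ uniformly at random. $\Phi(U)$ is the largest expected value of $G_\nu$ on the cut vector that the adversary can achieve. An average is at most a maximum, so $\Phi$ is nonincreasing in $U$. Put $\theta=1/(2r)$.

*Claim.* Suppose every path from $\nu$ to a leaf has at most $h\le r$ min gates. If $U$ is an $h\theta$-random subset of $N$, then $\mathbb E\,\Phi(U)\le2\cdot5^h\Lambda$.

Applied at the root with $h=r$, the claim proves the lemma. We prove it by induction from the leaves.

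*Leaves.* Fix a coloring with the prescribed colors on $S$, and an edge $e$ from red to blue. If $e$ lies on a path of $X$, it joins consecutive layers. By Step 2, its endpoints cannot both lie in $S\cup\{o,t\}$. By spreadness, $e$ then lies on at most a $1/\kappa\le1/2$ fraction of $X$. So the cut vector is coordinatewise at most twice the average of $z^x$ over $X$. The leaf is linear and monotone, so $\Phi(U)\le2\Lambda$.

*Sum gates.* Here $\Phi$ is at most the sum of the children's functions $\Phi$, and $\Lambda$ is the sum of their loads.

*Min gates.* List the retained parts, with newly pinned sets $T_1,\dots,T_m$. Let $\Phi_1,\dots,\Phi_m$ be the functions of their states. Generate $U$ as a disjoint union $A\cup U'$: each vertex of $N$ independently joins $A$ with probability $\theta$ and joins $U'$ with probability $(h-1)\theta$. Color $A$ uniformly at random.

Say that part $j$ *matches* if $T_j\subseteq A$ and $T_j$ has the colors prescribed by its state. If part $j$ matches, then $G_\nu$ is at most the function of its child. So, for every coloring of $N\setminus U$, the average of $G_\nu$ over the colors of $U'$ is at most $\Phi_j(U')$.

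If no part matches, we use a crude bound. Every cut vector is at most $z^x/\varepsilon$ for every $x$, so by monotonicity and homogeneity $G_\nu$ is at most $\Lambda/\varepsilon$ on it. Therefore

$$\mathbb E\,\Phi(U)\le\frac\Lambda\varepsilon\Pr[\text{no match}]+\sum_j\mathbb E\big[\Phi_j(U')\,\mathbf 1\{j\text{ is the first match}\}\big].\tag{7}$$

The retained paths make up at least half of $X$, so their sets $x\setminus S$ form a $(\kappa/2)$-spread family. These sets are nonempty by Step 2, and each contains some $T_j$. By the spread lemma and Lemma 3 with $p=\theta/2=1/(4r)$, we get $\Pr[\text{no match}]\le\varepsilon$.

Now condition on the event that part $j$ matches. It involves only the vertices of $T_j$, so $A'=A\setminus T_j$ is still a $\theta$-random subset of $N\setminus T_j$. Under this conditioning, define

$$\varphi(A')=\Pr[\text{no earlier part matches}\mid A'],\qquad\psi(A')=\mathbb E[\Phi_j(U')\mid A'].$$

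The function $\varphi$ is nonincreasing, since coloring more vertices can only create matches. Given $A'$, the set $U'$ is a $\frac{(h-1)\theta}{1-\theta}$-random subset of $N\setminus(T_j\cup A')$. As $\Phi_j$ is nonincreasing, $\psi$ is nondecreasing. Moreover, given $A'$, the set $U'$ is independent of the colors of $A'$. By Harris's inequality, the $j$th summand of (7) is

$$\Pr[j\text{ matches}]\cdot\mathbb E[\varphi\psi]\le\Pr[j\text{ is the first match}]\cdot\mathbb E\psi.$$

Given only that $j$ matches, $U'$ is an $(h-1)\theta$-random subset of $N\setminus T_j$. So $\mathbb E\psi\le2\cdot5^{h-1}\cdot4\Lambda$ by induction. Summing over $j$,

$$\mathbb E\,\Phi(U)\le\Lambda+8\cdot5^{h-1}\Lambda\le2\cdot5^h\Lambda.\qquad∎$$

### 5.4 Proof of Theorem 4

Take the auction of Section 5.1 and the formula $G$ of Lemma 2.

*Part 1.* For each of the $(K-2)!$ Hamiltonian $o$–$t$ paths $x$, (4) gives a linear form $L$ of $G$ with $L(z^{x,0})\le\delta$. Suppose distinct paths $x,x'$ share this form. Their common edges contain no $o$–$t$ path, so the indicator $z$ of all other edges has $\operatorname{dist}(z)\ge1$. Since $z\le z^{x,0}+z^{x',0}$,

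$$1/R-\delta\le G(z)\le L(z)\le2\delta.$$

This is false for large $K$. So $G$ has at least $(K-2)!$ linear forms.

*Parts 2 and 3.* In Part 2 we may assume $B\le\log^2K$. A root-to-leaf path has at most $B$ min gates, so we may then take $r=\lfloor\log^2K\rfloor$. Thus $r\le\log^2K$ in both parts.

Set $\varepsilon=1/(8\cdot5^rKR)$, so that $\kappa=O\big(r(r+\log(KR))\big)$. If (5) held for some $W$ allowed in Lemma 4, then that lemma and (4) would give

$$\frac1R-\delta\le2\cdot5^r(\varepsilon K+\delta)=\frac1{4R}+2\cdot5^r\delta.$$

This is false for large $K$, because $5^rR\delta\to0$ uniformly over our ranges of $r$ and $R$. Hence every allowed $W$ satisfies

$$B\ge\tfrac r3\,(\ell^{1/r}-1)\log(W/\kappa).\tag{8}$$

For Part 2, take $W=\lceil\sqrt K\rceil$. Since $\kappa=O(K^{1/4}\log^2K)$, we have $\log(W/\kappa)=\Omega(\log K)$. Also $r(\ell^{1/r}-1)\ge\ln\ell=\Omega(\log K)$. So (8) gives $B=\Omega(\log^2K)$.

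For Part 3, we have $\kappa=O(r\log(KR))$, and we take $W=\lceil2\kappa\rceil$. For an absolute constant $c'\in(0,1]$ and large $K$,

$$\ell\ge\frac{c'K}{r\log(KR)}\ge\sqrt K.$$

Since $r\le\log K$, it follows that $\ell^{1/r}\ge\sqrt2$, and so $\ell^{1/r}-1\ge\ell^{1/r}/4$. Using $(c'/r)^{1/r}\ge c'/2$ in (8),

$$B\ge\frac{c'}{24}\,r\left(\frac K{\log(KR)}\right)^{1/r}.\qquad∎$$

## 6 Conclusions and Future Research

On finite product type spaces, a designer who gives up dominant strategies can improve on the shortest-path mechanism by an unbounded factor while keeping efficiency and ex post IR, and without learning a prior. With interim IR, the limit of the improvement is exactly the Bayesian optimum under every independent prior. When agents use only their own types and beliefs, even a rough approximation requires exponentially longer sealed bids in the worst case. Interaction reduces this to a quadratic increase, and no further.

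Several questions remain. For $r\le\log K$ rounds, the bounds of Theorem 3 and Theorem 4(3) differ by a factor of $O((\log K)^{1+1/r})$. Our multi-round mechanism uses occasional large surcharges, and we do not know how much interaction helps under ex post IR or bounded payments. Finally, we have not treated the infinite and non-product type spaces covered in [19].
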